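# Escaping the Balinski–Young Theorem by Enlarging the House: How Long Quota Violations Must Persist

Claude

*Autonomous unpublished manuscript*

## Abstract

The Balinski–Young theorem says that no apportionment method can both keep every state within quota and avoid the population paradox. It treats the number of seats as given. Suppose instead that a method may choose any house size between $M$ and $RM$ after seeing the census, with quotas computed from the chosen size. How large must $R$ be for the impossibility to disappear?

This paper determines $\ln R$ up to a constant factor. For $n$ states with arbitrary positive populations, $n$ large and $M\ge n$, the least sufficient factor satisfies
$$\ln R=\Theta\big(\ln n\cdot\min\{\ln n,\sqrt{\ln M}\}\big).$$
Thus no fixed power of $n$ suffices, while $n^{O(\ln n)}$ always does. The lower bound applies to every method under which no state loses seats while a more slowly growing state gains them. It assumes neither symmetry nor homogeneity. The upper bound is attained by new divisor methods whose divisor functions are arbitrarily close to Webster's. The five classical divisor methods all need far larger factors. The lower bound uses very small states, and it must: if every state deserves at least one of $M$ seats, Webster's method needs only a factor $O(\ln n)$.

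## 1 Introduction

An apportionment method turns the populations of $n$ states into whole numbers of seats. Two requirements are basic. The *quota rule* asks that each state receive its proportional share, rounded up or down. *Population monotonicity* asks that a state never lose seats while a more slowly growing state gains them. Balinski and Young (2001) proved that these requirements are incompatible. Gölz, Peters and Procaccia (2025) removed the symmetry assumptions from this theorem for five states. Varshney (2026) did so for four states, when different house sizes may be compared.

In all these results the house size is prescribed. Legislatures, however, can choose their size. After the censuses of 1880 and 1890, the United States adopted sizes at which Webster's method, which is population monotone, agreed with Hamilton's, which satisfies quota (Balinski and Young 2001).

Wunder and Cutrone (2025) classify the quota violations of the classical divisor methods for three states. They show that a violation always falls on the largest state, with both smaller states rounded the opposite way. They then compute its probability one house size at a time, and they propose extending the analysis to many states and to all methods. Their work suggests three further questions. For how many consecutive house sizes can the rounding of the smaller states keep pushing a large state out of quota? Can a method always wait for this to stop? And which method waits least? This paper answers these questions for many states, up to a constant factor in the logarithm of the worst-case enlargement.

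The closest earlier result on variable house sizes is due to Cembrano et al. (2025). Their randomized method is population monotone and lets the number of seats deviate from a nominal size, but its quotas refer to that nominal size. Here quotas refer to the house that is actually filled. Janson (2014) finds the limiting frequency of violations, as the house size varies, for stationary divisor methods and fixed generic populations. Wunder and Cutrone (2026) study violations caused by guaranteed seats. Neither gives a bound, uniform in the populations, on the length of a run of violations.

Two ideas are borrowed from other fields. Our divisor functions adapt the feedback used in sigma-delta quantization (Daubechies and DeVore 2003; Güntürk 2003). Lemma 7.1 is a continuous analogue of an inequality of Borwein, Erdélyi and Kós (1999) for polynomials with bounded coefficients.

## 2 Preliminary Notation and Definitions

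A *census* is a vector $p\in\mathbb R_{>0}^n$. Given a minimum house size $M$, write
$$x_i=\frac{Mp_i}{p_1+\dots+p_n}.$$
In a house of $H$ seats, the *standard quota* of state $i$ is $q_i=Hx_i/M$. An apportionment $a\in\mathbb Z_{\ge0}^n$ with $\sum a_i=H$ *satisfies quota* if $|a_i-q_i|<1$ for all $i$. It has an *upper quota violation* if some $a_i\ge q_i+1$, and a *lower quota violation* if some $a_i\le q_i-1$.

**Definition 2.1** (Flexible Method). An *$(M,R)$-flexible method* assigns to each census an apportionment whose total $H$ lies in $[M,RM]$. It *satisfies quota* if each of these apportionments does so for its own total. It is *population monotone* if there are no censuses $p,p'$, with apportionments $a,a'$, and states $i,j$ such that
$$p_j'/p_j>p_i'/p_i,\qquad a_j'<a_j,\qquad a_i'>a_i .$$
Let $R^*(n,M)$ be the infimum of those $R\ge1$ for which some $(M,R)$-flexible method has both properties.

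**Definition 2.2** (Divisor Method). Let $d:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ be strictly increasing and unbounded. Its *divisor method* awards seats one at a time. Each seat goes to a state with the largest *priority value* $x_i/d(a_i)$, where $a_i$ counts the seats the state already holds.

The five classical, or "workable", methods are the following.

| Method | Adams | Dean | Huntington–Hill | Webster | Jefferson |
|---|---|---|---|---|---|
| $d(s)$ | $s$ | $\frac{2s(s+1)}{2s+1}$ | $\sqrt{s(s+1)}$ | $s+\frac12$ | $s+1$ |

A *rounding function* is a nondecreasing $g:(0,\infty)\to\mathbb Z$ with $\lfloor y\rfloor\le g(y)\le\lceil y\rceil$. Its *error function* is
$$\varphi(u)=g(e^u)-e^u,$$
and $|\varphi|\le1$. Webster's rounding error is written $\psi(y)=\lfloor y+\frac12\rfloor-y$.

## 3 Results

The main theorem is stated first.

**Theorem 7.8** (Optimal Enlargement of the House). *There are absolute constants $c,C,n_0>0$ such that, for all $M\ge n\ge n_0$,*
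$$c\,\ln n\cdot\min\{\ln n,\sqrt{\ln M}\}\ \le\ \ln R^*(n,M)\ \le\ C\,\ln n\cdot\min\{\ln n,\sqrt{\ln M}\}.$$

In particular, $\ln R^*$ has order $(\ln n)^{3/2}$ when $M$ is polynomial in $n$, and order $(\ln n)^2$ when $M\ge n^{\ln n}$. The upper bound holds in the following stronger form.

**Theorem 6.2** (Short Runs of Violations). *For each $0<\theta\le\frac1{10}$ there is a constant $C_\theta$ with the following property. For all $M\ge n\ge2$, there is a divisor function with $|d(s)-s-\frac12|\le\theta$ for all $s$ whose method, on every census, satisfies quota at some house size between $M$ and*
$$M\exp\big(C_\theta\ln n\cdot\min\{\ln n,\sqrt{\ln M}\}\big).$$
*For the bound $M\exp(C_\theta\ln^2n)$, the function $d$ can be chosen independently of $M$.*

**Theorem 8.2** (The Five Workable Methods). *For $M\ge n\ge3$ and any $R$, the Adams, Dean and Huntington–Hill methods violate quota on some census at every house size in $[M,RM]$. For $M\ge n$ and $n$ large, the same holds for Webster's method with $R=\exp(\frac15\sqrt{n\ln n})$, and for Jefferson's with $R=\exp(\frac15n\ln n)$.*

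**Theorem 5.2** (Censuses Without Small States). *If every $x_i\ge q>0$, then Webster's method satisfies quota at some house size between $M$ and $M+n+\frac Mq\lceil\log_2 2n\rceil$.*

## 4 Background Information

### 4.1 Assumptions

Throughout, $M\ge n\ge2$, populations are positive real numbers, and a state may receive no seats. Divisor methods break ties by a fixed order of the states. Nothing beyond Definition 2.1 is assumed of a flexible method.

### 4.2 Introductory Lemmas

The facts in this subsection are classical (Balinski and Young 2001; Janson 2014). Let $d(0)>0$ and set $d(-1)=0$. Call $t$ a *multiplier* for $a$ if
$$d(a_i-1)\le tx_i\le d(a_i)\quad\text{for all }i.$$
The reciprocal of the priority value that wins seat $H+1$ is a multiplier for the apportionments of both $H$ and $H+1$ seats. For any $t$,
$$a_i-q_i=(a_i-tx_i)-\frac{x_i}{M}\,(H-Mt).\tag{1}$$

**Lemma 4.1.** *A flexible method that always returns an apportionment of one fixed divisor method with $d(0)>0$ is population monotone.*

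*Proof.* Let $t,t'$ be multipliers for $a,a'$. If $a_j'<a_j$, then $t'x_j'\le tx_j$. If $a_i'>a_i$, then $t'x_i'\ge tx_i$. Together these give $x_j'/x_j\le x_i'/x_i$, and hence $p_j'/p_j\le p_i'/p_i$. ∎

When $s<d(s)\le s+1$ for all $s$, the function $g(y)=\#\{s\ge0:d(s)\le y\}$ is a rounding function. Define the *surplus*
$$S(t)=\sum_{i=1}^n\big(g(tx_i)-tx_i\big).$$
The vector $(g(tx_i))_i$ is the method's apportionment of $H(t)=Mt+S(t)$ seats, and $t$ is a multiplier for it.

## 5 Structure of Consecutive Quota Violations

A single divisor apportionment never has both an upper and a lower violation (Balinski and Young 2001). Near Webster's method, the same is true of a whole run of violations.

**Lemma 5.1.** *Let $|d(s)-s-\frac12|<\frac14$ for all $s$. Suppose that, on some census, the method violates quota at every house size in an interval $I$. Then either $S(t)>\frac14$ whenever $H(t)\in I$, or $S(t)<-\frac14$ whenever $H(t)\in I$.*

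*Proof.* Put $w_i=x_i/M$. Every multiplier $t$ has $|a_i-tx_i|<\frac34$. By (1), an upper violation at state $i$ forces $w_i(Mt-H)>\frac14$, and a lower violation at state $j$ forces $w_j(H-Mt)>\frac14$. So it suffices to show that consecutive house sizes cannot have violations of opposite types.

Let $t$ be a common multiplier for $H$ and $H+1$. A lower violation at $H$ and an upper one at $H+1$ would give $H>Mt>H+1$.

Suppose state $i$ has an upper violation at $H$ and state $j$ has a lower one at $H+1$. State $i$ keeps its seats and its quota grows by at most one, so $i\ne j$. With $\alpha=Mt-H$, we have $w_i\alpha>\frac14$ and $w_j(1-\alpha)>\frac14$. This is impossible, since $w_iw_j\le\frac14$ and $\alpha(1-\alpha)\le\frac14$. ∎

To find a house size that satisfies quota, it is therefore enough to control averages of $S$. This is easy when no state is small.

**Theorem 5.2** (Censuses Without Small States). *If every $x_i\ge q>0$, then Webster's method satisfies quota at some house size between $M$ and $M+n+\frac Mq\lceil\log_2 2n\rceil$.*

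*Proof.* Put $k=\lceil\log_22n\rceil$ and $t_0=1+n/(2M)$. Since $|S|\le n/2$, the size $H(t)$ lies in the stated range for all $t\in[t_0,t_0+k/q]$.

Each term $\psi(tx_i)$ of $S$ has mean zero and period at most $1/q$. If $f$ has mean zero and period $T$, its integral over any interval has absolute value at most $\frac T2\sup|f|$. So a moving average of length $1/q$ at least halves the supremum of each term, and it preserves the period and the zero mean.

Averaging $k$ times gives a weighted average of $S$ over $[t_0,t_0+k/q]$ with absolute value at most $\frac n2\,2^{-k}\le\frac14$. Lemma 5.1 finishes the proof. ∎

## 6 Divisor Methods with Short Runs of Violations

### 6.1 Construction of the Divisor Function

For arbitrary populations we average over $\ln t$. We adjust Webster's divisor function so that each rounding threshold compensates for the errors made at smaller quotas.

Fix $0<\theta\le\frac1{10}$ and an integer $m\ge1$. Put
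$$\eta=\theta/10,\qquad \ell=m^2/\eta,\qquad \Lambda=100(\ell+1).$$
Let $Z\in[0,\Lambda]$ be a sum of $m$ independent variables, each uniform on $[0,\Lambda/m]$.

**Lemma 6.1.** *Let $b:\mathbb R\to[-\eta,\eta]$ be $2\eta$-Lipschitz and vanish on $(-\infty,0]$. There is a divisor function with $|d(s)-s-\frac12|\le\theta$ whose error function satisfies, for all real $u$,*
$$\big|\mathbb E\,\varphi(u+Z)-\mathbb E\,b(u+Z)\big|\le e^{-m}\min\{1,e^{u+\Lambda}\}.$$

*Proof.* **The kernel.** Let $P_k$ be the Legendre polynomials. For $1\le z\le\ell+1$, set
$$h(z)=\frac1\ell\sum_{k=0}^{m-1}(2k+1)\,P_k\Big(1+\frac2\ell\Big)\,P_k\Big(1-\frac{2(z-1)}\ell\Big).$$
By orthogonality,
$$\int_1^{\ell+1}h(z)Q(z)\,dz=Q(0)\quad\text{for every polynomial $Q$ of degree less than }m.\tag{2}$$
We use the standard bounds $|P_k|\le1$ on $[-1,1]$ and $1\le P_k(\cosh a)\le e^{ka}$ for $a\ge0$. Since $1+2/\ell\le\cosh(2/\sqrt\ell)$, they give $|h|\le e^{2\sqrt\eta}m^2/\ell\le2\eta$. By Markov's inequality for polynomials, differentiation multiplies the supremum by at most $2m^2/\ell<1$. Hence $|h|,|h'|,|h''|\le2\eta$ on $[1,\ell+1]$.

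**The feedback equation.** We define $Y$ and $r$ on $\mathbb R$ by
$$Y(u)=e^u+b(u)-\int_1^{\ell+1}h(z)\,r(u-z)\,dz,\qquad r(u)=\psi(Y(u)).\tag{3}$$
For $u\le-1$, take $Y(u)=-r(u)=c_0e^u$, where $c_0=(1-\int_1^{\ell+1} h(z)e^{-z}dz)^{-1}$. Then $|c_0-1|\le2\eta$, so $0<Y<\frac12$ there and (3) holds. The integral in (3) uses $r$ only on $(-\infty,u-1]$, so (3) defines $Y$ successively on $(-1,0],(0,1],\dots$. Note that
$$|r(u)|\le\tfrac12\quad\text{and}\quad |r(u)|\le2\min\{1,e^u\}.\tag{4}$$
The function $Y$ is locally Lipschitz, and almost everywhere
$$Y'(u)=e^u+b'(u)-h(1)r(u-1)+h(\ell+1)r(u-\ell-1)-\int_1^{\ell+1}h'(z)r(u-z)\,dz.$$

We claim that $|Y(u)-e^u|\le\theta$ everywhere and $|Y'(u)-e^u|\le\theta$ almost everywhere. Both bounds hold for $u\le-1$. Suppose they hold for $u\le N$, where $N\ge-1$. Then $Y$ is strictly increasing there, because $\theta<1/e$.

Let $f$ be a smooth function with $|f|,|f'|\le2\eta$ on a bounded interval $J\subset(-\infty,N]$. We bound $\int_J fr$. The part of $J$ below $-1$ contributes at most $\eta$ in absolute value. On the rest, write
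$$r(w)=e^{-w}\frac{d}{dw}\Psi(Y(w))+\big(1-e^{-w}Y'(w)\big)r(w),\qquad \Psi(y)=\int_0^y\psi .$$
Since $|\Psi|\le\frac18$, integration by parts bounds the contribution of the first term by $\frac18(4e\eta+4e\eta)<3\eta$. The second term contributes at most $e\theta\eta<\eta$. Thus $|\int_J fr|\le5\eta$.

Apply this to $f(w)=h(u-w)$ and $f(w)=h'(u-w)$ for $u\le N+1$. It gives $|Y-e^u|\le6\eta$ and $|Y'-e^u|\le9\eta$. The claim follows by induction.

Therefore $Y$ increases strictly from $0$ to $\infty$. Define
$$d(s)=\exp\big(Y^{-1}(s+\tfrac12)\big).$$
Then $|d(s)-s-\frac12|\le\theta$ and $g(e^u)=\lfloor Y(u)+\frac12\rfloor$. By (3),
$$\varphi(u)-b(u)=r(u)-\int_1^{\ell+1}h(z)r(u-z)\,dz.$$

**Averaging.** Put $\rho(u)=\mathbb E\,r(u+Z)$. The quantity to be bounded is
$$\rho(u)-\int_1^{\ell+1} h(z)\rho(u-z)\,dz.$$
The derivative $\rho^{(m-1)}$ is Lipschitz. Almost everywhere, $\rho^{(m)}$ is $(m/\Lambda)^m$ times the $m$th forward difference of $r$ with step $\Lambda/m$. By (4),
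$$|\rho^{(m)}|\le2(2m/\Lambda)^m\min\{1,e^{u+\Lambda}\}\quad\text{on }(-\infty,u].$$
Expand $\rho(u-z)$ in powers of $z$ to degree $m-1$. By (2), the Taylor polynomial cancels $\rho(u)$. Since $\int|h|\le2m^2$, the remainder contributes at most $\min\{1,e^{u+\Lambda}\}$ times
$$2m^2\cdot\frac{(\ell+1)^m}{m!}\cdot2\Big(\frac{2m}\Lambda\Big)^m\le4m^2\Big(\frac e{50}\Big)^m\le e^{-m}.\qquad∎$$

### 6.2 Bounding the Length of a Run

**Theorem 6.2** (Short Runs of Violations). *For each $0<\theta\le\frac1{10}$ there is a constant $C_\theta$ with the following property. For all $M\ge n\ge2$, there is a divisor function with $|d(s)-s-\frac12|\le\theta$ for all $s$ whose method, on every census, satisfies quota at some house size between $M$ and*
$$M\exp\big(C_\theta\ln n\cdot\min\{\ln n,\sqrt{\ln M}\}\big).$$
*For the bound $M\exp(C_\theta\ln^2n)$, the function $d$ can be chosen independently of $M$.*

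*Proof.* Put $v_i=\ln(2x_i)$ and
$$F(u)=S(2e^u)=\sum_i\varphi(u+v_i).$$
Then $|F|\le n\le M$, so $H(2e^u)\in[M,3e^LM]$ for $0\le u\le L$. By Lemma 5.1, it suffices to exclude two possibilities for a suitable $L$: that $F>\frac14$ throughout $[0,L]$, and that $F<-\frac14$ throughout $[0,L]$.

**A bound for all $M$.** In Lemma 6.1, take $b=0$ and $m=\lceil\ln4n\rceil$. Then $|\mathbb E F(Z)|\le ne^{-m}\le\frac14$. So $L=\Lambda=O_\theta(\ln^2n)$ works, and $d$ does not depend on $M$.

**The case $\ln M\le\ln^2n$.** Take $m=\max\{m_0,\lceil\sqrt{\ln2M}\rceil\}$, where $m_0$ is a large constant depending on $\theta$. Then every $v_i\le m^2\le\Lambda$. Let $b$ equal $0$ on $(-\infty,0]$, equal $-\eta e^{-m/2}$ on $[1,6\Lambda]$, and equal $\eta$ on $[6\Lambda+1,\infty)$, with linear interpolation in between.

Set $\sigma_1=m/(4\Lambda)$ and $\sigma_2=m/(28\Lambda)$. Both are less than $\frac12$. For $\sigma\in\{\sigma_1,\sigma_2\}$, let $T_\sigma=Z+X$, where $X$ is an independent exponential variable of rate $\sigma$. Fix $v\le\Lambda$ and put $w=e^{\sigma\min\{v,0\}}$. For $a\ge0$,
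$$e^{-\sigma a}w\le\Pr(v+T_\sigma\ge a)\le e^{-\sigma(a-2\Lambda)}w.\tag{5}$$
Direct integration gives $\mathbb E\min\{1,e^{X-a}\}\le e^{-\sigma a}/(1-\sigma)$ for $a\ge0$. Hence Lemma 6.1 yields
$$|\mathbb E\varphi(v+T_\sigma)-\mathbb Eb(v+T_\sigma)|\le2e^{-m+\sigma\Lambda}w\le2e^{-3m/4}w.\tag{6}$$
The function $b$ satisfies
$$\eta\mathbf 1_{[7\Lambda,\infty)}-\eta e^{-m/2}\mathbf 1_{[0,\infty)}\ \le\ b\ \le\ 2\eta\mathbf 1_{[6\Lambda,\infty)}-\eta e^{-m/2}\mathbf 1_{[1,\infty)} .$$
With the respective values of $w$, (5) therefore gives
$$\mathbb Eb(v+T_{\sigma_1})\le\eta\big(2e^{-m}-\tfrac12e^{-m/2}\big)w,\qquad \mathbb Eb(v+T_{\sigma_2})\ge\eta\big(e^{-m/4}-e^{-3m/7}\big)w.$$
For $m\ge m_0$, both bounds dominate the error in (6). Summing over $v=v_1,\dots,v_n$ gives
$$\mathbb EF(T_{\sigma_1})\le0\le\mathbb EF(T_{\sigma_2}).$$

Let $L=\Lambda+\sigma_2^{-1}\ln8n$. Each $T_\sigma$ exceeds $L$ with probability at most $1/(8n)$. If $F>\frac14$ on $[0,L]$, then $\mathbb EF(T_{\sigma_1})\ge\frac14\cdot\frac78-\frac18>0$, a contradiction. In the same way, $T_{\sigma_2}$ excludes $F<-\frac14$. Finally,
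$$L=O_\theta(m^2+m\ln n)=O_\theta\big(\ln n\sqrt{\ln M}\big).\qquad∎$$

## 7 Persistence of the Impossibility for All Methods

The lower bound has two parts. First we show that, for any rounding function, a suitable random population has an expected rounding error of one sign over a long range of house sizes. We then show that a population monotone method satisfying quota must follow fixed rounding functions on most states of a random census. The errors then add up to more than the other states can absorb.

In this section $n$ is larger than a suitable absolute constant. Put $\gamma=10^{-5}$ and $\mu=\min\{\ln n,\sqrt{\ln M}\}$, and set
$$\sigma_0=\frac1{\gamma\mu},\qquad L=\gamma^2\mu\ln n,\qquad V=\frac{40}{\sigma_0^2},\qquad W=2L+V+5,\qquad\varepsilon=n^{-1/100}.$$
Since $\mu\ge\sqrt{\ln n}$, we may assume $\sigma_0\le\frac14$. Note that $L,V,W=O(\ln^2n)$ and $e^V\le M^{1/100}$.

### 7.1 Persistent Bias of a Rounding Function

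For a rounding function $g$, let $\lambda=\inf\{u:g(e^u)\ge1\}\in[-\infty,0]$. When $\lambda$ is finite, define
$$\Phi(s)=\int_{-\infty}^\infty\varphi(\lambda+w)e^{-sw}\,dw\qquad(0<\operatorname{Re}s<1).$$

**Lemma 7.1.** *If $\lambda$ is finite, there is a real $\sigma\in[\sigma_0,2\sigma_0]$ with $|\Phi(\sigma)|\ge e^{-28/\sigma_0}$.*

*Proof.* Since $\varphi(u)=-e^u$ for $u<\lambda$,
$$\Phi(s)=\frac{e^\lambda}{s-1}+\int_0^\infty\varphi(\lambda+w)e^{-sw}\,dw.$$
This continues $\Phi$ meromorphically to $\operatorname{Re}s>0$, and
$$\Phi(2)=\int_0^\infty g(e^{\lambda+w})e^{-2w}\,dw\ge\tfrac12.$$
For $|z|<1$, put $s=2(1-z)$ and
$$G(z)=\frac{s^2(s-1)}{20(s+1)}\,\Phi(s).$$
This function is analytic, and $G(0)\ge\frac1{30}$. We have $|s|<4$ and $|s|^2<4\operatorname{Re}s$, so $|G|\le\frac1{20}|s|^2(1+1/\operatorname{Re}s)\le1$.

The interval $[\sigma_0,2\sigma_0]$ corresponds to $I=[1-\sigma_0,1-\sigma_0/2]$. Let $\beta=\max_I|G|>0$, and consider
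$$U(z)=\frac1{|I|}\int_I\ln\left|\frac{1-az}{z-a}\right|da.$$
This function is continuous on the closed unit disc, harmonic off $I$, and zero on the unit circle. Also $U(0)\ge\sigma_0/2$. For $z,a\in I$ we have $1-az\le4|I|$, and the average of $-\ln|z-a|$ over $a\in I$ is at most $\ln(2e/|I|)$. Thus $U\le\ln(8e)<4$ on $I$.

By the maximum principle on the disc with $I$ removed,
$$\ln|G|+\tfrac14U\ln(1/\beta)\le0 .$$
At $z=0$ this gives $\ln(1/\beta)\le8\ln30/\sigma_0\le28/\sigma_0$. Since $|G(z)|\le|\Phi(s)|$ for $z\in I$, the lemma follows. ∎

**Lemma 7.2.** *For every rounding function there are a sign $\kappa\in\{1,-1\}$ and a random variable $v\in[-W,V]$, with density at most $1$, such that*
$$\kappa\,\mathbb E\varphi(u+v)\ge\varepsilon\quad\text{for all }u\in[-1,L+1].$$

*Proof.* If $\lambda<-L-4$, take $\kappa=1$ and $v$ uniform on $[-L-3,-L-2]$. Then $\lambda<u+v\le-1$, so $\varphi(u+v)\ge1-1/e$.

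Otherwise take $\sigma$ from Lemma 7.1, and let $\kappa$ be the sign of $\Phi(\sigma)$. Give $v$ the density $e^{-\sigma v}/A$ on $[-W,V]$, where $A\le e^{\sigma W}/\sigma$ is the normalizing constant. This density is at most $\sigma/(1-e^{-\sigma(V+W)})\le1$. Substituting $w=u+v-\lambda$ gives
$$\mathbb E\varphi(u+v)=\frac{e^{\sigma(u-\lambda)}}A\int_{u-W-\lambda}^{u+V-\lambda}\varphi(\lambda+w)e^{-\sigma w}\,dw.$$
The range of integration contains $[-V,V-1]$. So the integral differs from $\Phi(\sigma)$ by at most
$$2e^{-V/2}+\frac{e^{-\sigma(V-1)}}\sigma\le\frac4{\sigma_0}e^{-40/\sigma_0}\le\frac12e^{-28/\sigma_0}.$$
Using $\sigma_0L=\gamma\ln n$ and $1/\sigma_0\le\gamma\ln n$, we obtain
$$\kappa\,\mathbb E\varphi(u+v)\ge\frac{\sigma_0}2\exp\Big(-2\sigma_0(W+1)-\frac{28}{\sigma_0}\Big)\ge\frac{\sigma_0}{2e^3}\,n^{-112\gamma}\ge\varepsilon.\qquad∎$$

### 7.2 Test Censuses

Let $R=e^L$. Until the end of the proof of Theorem 7.7, assume that some $(M,R)$-flexible method satisfies quota and is population monotone. Set
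$$m=\lceil n^{1/10}\rceil,\qquad B=e^Vn^{1/20},\qquad\delta=\frac1{BR},\qquad\xi=\frac\varepsilon{100},\qquad\omega=\frac1{2nRM}.$$
Define the grid $\mathcal G=\delta\mathbb Z\cap[-W-L-1,\ \ln B+2]$, and put $K=\delta|\mathcal G|=O(\ln^2n)$.

We use only censuses with total population $M$, so that $p=x$. A state is *parked* if its population is $\omega^3$. In a *test census*, the states have the following fixed roles.

- There are $m$ groups, each consisting of an *anchor*, a *probe* and $m$ *active* states. Each of these states is either parked or has $\ln x_i\in\mathcal G$.
- One *switch* state has population $\omega$.
- One *large* state holds whatever population makes the total $M$.
- All other states are parked.

The groups have total population $O(m^2B)=O(n^{1/4}M^{1/100})$, so the large state has positive population. There are finitely many test censuses.

**Lemma 7.3.** *In a test census, the parked states together receive at most one seat.*

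*Proof.* Compare it with the census $x^*$ in which every state but the switch has population $\omega$. In $x^*$ those states have total quota below $1$. So the switch receives all seats but at most one, and in particular at least two. In the test census it receives at most one.

On passing to $x^*$, a parked state grows by the factor $\omega^{-2}$. The switch grows by less than $M/\omega<\omega^{-2}$, and it gains seats. Hence no parked state loses a seat. ∎

The *level* $\bar u$ of a census is $\ln(H/M)$ rounded down to a multiple of $\delta$, where $H$ is the chosen house size. The possible levels are the $N$ points of $\delta\mathbb Z\cap[0,L]$, and $\ln2N=O(\ln^2n)$. Put $y_i=\ln x_i+\bar u$, so that
$$y_i\le\ln q_i<y_i+\delta.$$
For a possible level $u$, let $\Delta_u$ be the least multiple of $\delta$ that is at least $10/(Be^u)$. Then $\Delta_u$ is nonincreasing in $u$, and
$$\Delta_u\le\frac{11}{Be^u},\qquad\Delta_u-\delta\ge\frac9{Be^u}.$$

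**Lemma 7.4** (Comparison). *Let $x,x'$ be test censuses of any levels. Suppose that, for some possible level $u$ and states $i,j$,*
$$y_i\ge\ln B+u-1,\qquad y_i'=y_i+\Delta_u,\qquad y_j'\ge y_j+2\Delta_u .$$
*Then $a_j'\ge a_j$.*

*Proof.* We have $q_i'-q_i\ge e^{y_i}(\Delta_u-\delta)\ge9/e>2$, so quota gives $a_i'>a_i$. Also
$$\ln(x_j'/x_j)-\ln(x_i'/x_i)=(y_j'-y_j)-(y_i'-y_i)>0.$$
Population monotonicity now gives $a_j'\ge a_j$. ∎

### 7.3 Recovering Rounding Functions from the Method

Call a distribution on test censuses *admissible* if the populations of the states in the groups are independent, and each of their logarithms takes every value in $\mathcal G$ with probability at least $\xi/|\mathcal G|$. Call a level *frequent* if it has probability at least $1/(2N)$ under some admissible distribution.

Frequent levels exist by the pigeonhole principle. Let $u^*$ be the largest. Put $\Delta^*=\Delta_{u^*}$, and let $\mathcal E$ be the set of test censuses of level $u^*$.

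Fix an active state $j$. A census *realizes* $(\alpha,\beta,\zeta)\in\mathcal G^3$ if these are the logarithms of the populations of $j$'s anchor, of $j$'s probe, and of $j$ itself. A triple is *missing* if no census in $\mathcal E$ realizes it. Let $f_j$ be the fraction of $\mathcal G^3$ that is missing.

**Lemma 7.5.** $\displaystyle\sum_jf_j\le m\,\xi^{-3}\ln2N$. *In particular, $K^3\sum_jf_j=o(m^2\varepsilon)$.*

*Proof.* Take an admissible distribution under which $\Pr(\mathcal E)\ge1/(2N)$. Choose one active state from each group. Their triples are independent, and the triple of $j$ is missing with probability at least $\xi^3f_j$. On $\mathcal E$ none of them is missing. So, over the chosen states,
$$\frac1{2N}\le\prod(1-\xi^3f_j)\le\exp\Big(-\xi^3\sum f_j\Big).$$
The active states split into $m$ such selections, which gives the first claim. The second follows because $\xi^{-3}=O(n^{3/100})$ and $m\varepsilon\ge n^{9/100}$. ∎

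Write $\lfloor v\rfloor_\delta$ for $v$ rounded down to a multiple of $\delta$. If $v$ has density at most $1$, then $\lfloor v\rfloor_\delta$ takes each value with probability at most $\delta=K/|\mathcal G|$. Let $\nu$ be the distribution of $\lfloor v\rfloor_\delta$ for $v$ uniform on $[\ln B,\ln B+1]$.

Let $f_j(\alpha)$ be the fraction of pairs $(\beta,\zeta)\in\mathcal G^2$ for which $(\alpha,\beta,\zeta)$ is missing. Averaging over $\alpha$ with distribution $\nu$, we find $\alpha_j$ in the support of $\nu$ such that
$$f_j(\alpha_j-\Delta^*)+f_j(\alpha_j)+f_j(\alpha_j+\Delta^*)\le3Kf_j.\tag{7}$$
Let $\mathcal E_j$ consist of the censuses in $\mathcal E$ in which $j$'s anchor has population $e^{\alpha_j}$. Define
$$g_j(z)=\max\Big(\{\lfloor z\rfloor\}\cup\{a_j(x):x\in\mathcal E_j,\ q_j(x)\le z\}\Big).$$
Because the method satisfies quota, $g_j$ is a rounding function. Let $\varphi_j$ be its error function.

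Now let $u\le u^*$ be a possible level, and write $\Delta=\Delta_u\ge\Delta^*$. Take $\beta$ in the support of $\nu$ and $\zeta\in\mathcal G\cap[-W-\delta,V]$. Put $\beta_0=\beta+u-u^*$ and $\zeta_0=\zeta+u-u^*$. The three triples
$$(\alpha_j+\Delta^*,\ \beta_0-\Delta,\ \zeta_0-2\Delta),\qquad(\alpha_j-\Delta^*,\ \beta_0+\Delta,\ \zeta_0+2\Delta),\qquad(\alpha_j,\ \beta_0,\ \zeta_0+4\Delta)$$
lie in $\mathcal G^3$. Call $(\beta,\zeta)$ *$u$-good for $j$* if none of them is missing.

**Lemma 7.6.** *Let $x$ be a test census of level $u\le u^*$ in which $j$'s probe has population $e^\beta$ and $j$ has population $e^\zeta$. If $(\beta,\zeta)$ is $u$-good for $j$, then*
$$g_j\big(e^{u+\zeta-4\Delta}\big)\le a_j(x)\le g_j\big(e^{u+\zeta+5\Delta}\big).$$

*Proof.* Let $x^1,x^2,x^3\in\mathcal E$ realize the three triples, in order. Lemma 7.4, applied to the probe with the level $u$, gives
$$a_j(x^1)\le a_j(x)\le a_j(x^2).$$
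Applied to the anchor with the level $u^*$, it gives $a_j(x^2)\le a_j(x^3)$. Since $x^3\in\mathcal E_j$ and $q_j(x^3)\le e^{u+\zeta+5\Delta}$, the upper bound follows.

For the lower bound, let $x^0\in\mathcal E_j$ satisfy $q_j(x^0)\le e^{u+\zeta-4\Delta}$. Then $y_j(x^1)\ge y_j(x^0)+2\Delta^*$. Lemma 7.4, applied to the anchor, gives $a_j(x^0)\le a_j(x^1)\le a_j(x)$. Finally, quota gives $a_j(x)\ge\lfloor e^{u+\zeta-4\Delta}\rfloor$. ∎

### 7.4 The Impossibility Theorem

**Theorem 7.7.** *For $n$ sufficiently large, $M\ge n$, and*
$$\ln R\le10^{-10}\ln n\cdot\min\{\ln n,\sqrt{\ln M}\},$$
*no $(M,R)$-flexible method both satisfies quota and is population monotone.*

*Proof.* A flexible method remains flexible when $R$ is increased, so we may take $R=e^L$ and continue with the notation above.

Apply Lemma 7.2 to each $g_j$, obtaining a sign and a variable $v_j$. Some set $J$ of at least $m^2/2$ active states shares one sign $\kappa$. Draw a test census as follows, making all choices independently.

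1. Give each anchor and each probe a value of $\ln x_i$ drawn from $\nu$.
2. Set $\ln x_j=\lfloor v_j\rfloor_\delta$ for $j\in J$, and park the other active states.
3. With probability $\xi$, *reset* each state in the groups, replacing its $\ln x_i$ by a uniform element of $\mathcal G$.

This distribution is admissible. We show that each level $u\le u^*$ has probability at most $1/(2N)$.

Fix such a level. Call $j\in J$ *controlled* if neither $j$ nor its probe is reset, and the values they received in steps 1 and 2 are $u$-good for $j$. By (7), this fails with probability at most $2\xi+3K^3f_j$. For each active state, define
$$D_j=\begin{cases}\kappa\,\varphi_j(u+v_j-5\kappa\Delta_u)-\xi&\text{if $j\in J$ is controlled,}\\ 0&\text{if $j$ is parked in the final census,}\\ -1&\text{otherwise.}\end{cases}$$
Lemma 7.2 gives $\mathbb ED_j\ge\varepsilon-\xi-2(2\xi+3K^3f_j)$ for $j\in J$. For $j\notin J$ we have $\mathbb ED_j=-\xi$. By Lemma 7.5,
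$$\mathbb E\sum_jD_j\ge\tfrac12m^2(\varepsilon-\xi)-4\xi m^2-6K^3\sum_jf_j\ge0.4\,m^2\varepsilon.$$
The sums of $D_j$ over the $m$ groups are independent, and each lies in $[-2m,2m]$. Hoeffding's (1963) inequality gives
$$\Pr\Big(\sum_jD_j\le0.2\,m^2\varepsilon\Big)\le e^{-m\varepsilon^2/200}\le\frac1{2N}.\tag{8}$$

Now suppose the census drawn has level $u$. For a controlled state, Lemma 7.6 gives
$$g_j\big(e^{u+v_j-5\Delta_u}\big)\le a_j\le g_j\big(e^{u+v_j+5\Delta_u}\big).$$
Since $|\ln q_j-u-v_j|\le\delta$, we also have
$$\big|q_j-e^{u+v_j\pm5\Delta_u}\big|\le12\Delta_ue^{u+V}\le132\,n^{-1/20}\le\xi.$$
Thus $\kappa(a_j-q_j)\ge D_j$. For the other unparked active states, the same inequality follows from quota.

The deviations $a_i-q_i$ of all states sum to zero. The anchors, the probes, the switch and the large state each contribute less than $1$ in absolute value. The parked states have total quota below $1$, so by Lemma 7.3 they together contribute at most $1$ in absolute value. Hence
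$$\sum_jD_j\le2m+3\le0.2\,m^2\varepsilon.$$
By (8), the level $u$ has probability at most $1/(2N)$.

The levels above $u^*$ therefore have total probability at least $\frac12$. One of them is frequent, which contradicts the choice of $u^*$. ∎

Combining Theorems 6.2 and 7.7 gives the main result.

**Theorem 7.8** (Optimal Enlargement of the House). *There are absolute constants $c,C,n_0>0$ such that, for all $M\ge n\ge n_0$,*
$$c\,\ln n\cdot\min\{\ln n,\sqrt{\ln M}\}\ \le\ \ln R^*(n,M)\ \le\ C\,\ln n\cdot\min\{\ln n,\sqrt{\ln M}\}.$$

*Proof.* The lower bound is Theorem 7.7. For the upper bound, take the divisor method of Theorem 6.2 with $\theta=\frac1{10}$. On each census, use the least house size $H\ge M$ at which it satisfies quota. By Lemma 4.1, this flexible method is population monotone. ∎

## 8 Persistence of Violations in the Five Workable Methods

The classical methods fall far short of Theorem 6.2. As in the three-state classification of Wunder and Cutrone (2025), the violations below fall on the largest state. Write $\|y\|$ for the distance from $y$ to the nearest integer.

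**Lemma 8.1.** *Let $k$ be large and $Q=k!/(k\,32^k)$. There are $z_1,\dots,z_k\in[1,2]$ with $\sum_j\|\tau z_j\|\ge6$ for all $\tau\in[1,Q]$.*

*Proof.* Choose the $z_j$ independently and uniformly. For $\tau\ge1$, each $\|\tau z_j\|$ has density at most $4$. So their sum is at most $8$ with probability at most $4^k8^k/k!$.

There are fewer than $kQ$ multiples of $1/k$ in $[1,Q]$. Hence, for some choice of the $z_j$, the sum exceeds $8$ at all of them. The sum is $2k$-Lipschitz in $\tau$, which gives the claim. ∎

**Theorem 8.2** (The Five Workable Methods). *For $M\ge n\ge3$ and any $R$, the Adams, Dean and Huntington–Hill methods violate quota on some census at every house size in $[M,RM]$. For $M\ge n$ and $n$ large, the same holds for Webster's method with $R=\exp(\frac15\sqrt{n\ln n})$, and for Jefferson's with $R=\exp(\frac15n\ln n)$.*

*Proof.* The first three methods give every state a seat. Choose $n-1$ states whose $x_i$ total less than $1/R$. The remaining state has quota above $H-1$ and receives at most $H-2$ seats.

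For the other two methods, we use Lemma 8.1 to specify some states whose $x_i$ total at most $M/2$. One further state, indexed $0$, is large. Any remaining states have $x_i$ totalling less than $1/(4Q)$. Thus $x_0\ge M/3$. Note that $\ln Q=(1+o(1))k\ln k$.

**Jefferson.** Take $k=\lfloor n/4\rfloor$ states with $x_j=z_j$. Let $M\le H\le(Q-1)M$. A multiplier satisfies $0\le tx_i-a_i\le1$ for all $i$, so $t\in[1,Q]$. Therefore
$$Mt-H\ge\sum_j\|tz_j\|\ge6.$$
By (1), $a_0-q_0\ge-1+\frac63=1$, an upper violation. Here $\ln Q=(\frac14+o(1))n\ln n$.

**Webster.** Take $k=\lfloor\sqrt{n/\ln n}\rfloor$ and $N=\lceil\log_24kQ\rceil$. Then $kN\le k^2\log_2k<n-1$. Use the states
$$x_{j,l}=2^{1-l}z_j\qquad(1\le j\le k,\ 1\le l\le N).$$
Let $M\le H\le\frac12(Q-1)M$, let $t$ be a multiplier, and put $\tau=2t$. Since $|H-Mt|\le n/2$, we have $\tau\in[1,Q]$. Now
$$a_{j,l}\le\big\lfloor 2^{-l}\tau z_j+\tfrac12\big\rfloor=\lfloor2^{1-l}\tau z_j\rfloor-\lfloor2^{-l}\tau z_j\rfloor .$$
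The sum over $l$ telescopes, so
$$\sum_l(a_{j,l}-tx_{j,l})\le\lfloor\tau z_j\rfloor-\tau z_j+2^{-N}\tau z_j\le-\|\tau z_j\|+\frac1{2k}.$$
The large state contributes at most $\frac12$ to $H-Mt$, and the remaining states receive no seats. Hence $H-Mt\le-5$. By (1), $a_0-q_0\ge-\frac12+\frac53>1$. Here $\ln Q=(\frac12+o(1))\sqrt{n\ln n}$. ∎

## 9 Conclusion and Next Steps

For unrestricted populations and many states, the Balinski–Young theorem survives an enlargement of the house by any fixed power of $n$. It fails once an enlargement by $n^{C\ln n}$ is allowed, and Theorem 7.8 locates the transition for every $M\ge n$, up to a constant in the exponent. At this precision divisor methods do as well as any method, although none of the five classical ones does. The constants have not been optimized, and the lower bound gives no numerical information for a union of fifty states.

Three questions remain. The first is the constant in Theorem 7.8. The second is how well a single divisor function can do for all $n$ at once, since those of Section 6 depend on $n$ or on $M$. The third concerns censuses in which every state deserves at least one seat. For them, Theorem 5.2 and Lemma 4.1 reconcile quota with population monotonicity at $R=2+\lceil\log_22n\rceil$. We do not know whether some method achieves a constant factor there.
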